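\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{mechanism}{Mechanism}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\Bench}{\OPT_{\mathsf{Bench}}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\lev}{\mathsf{lev}}

\title{Budget-Feasible Mechanism Design with Private Ownership}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A buyer with a budget and a public valuation on $n$ items buys from sellers, each of whom owns
several items and has a private monotone cost function. Neogi, Pashkovich and Swamy gave
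constant-factor truthful mechanisms for this problem for XOS valuations, against a benchmark that
discounts one seller. They assume that the buyer knows who owns which item.

We remove this assumption. A seller may now spread her items over several identities, and a cartel
may pose as independent firms. Call a mechanism \emph{$\Gamma$-split-proof} if no such manipulation
pays for an owner whose affordable value is at most $\Gamma$ times that of the rest of the market.
We study mechanisms whose incentive and budget guarantees hold for every outcome of their coins,
and we place no limit on running time.

\emph{Private ownership separates submodular from XOS valuations by a polynomial factor.}
For monotone submodular valuations, arbitrary monotone costs and every $\Gamma\ge2$, we give a
truthful, budget-feasible, $\Gamma$-split-proof mechanism with approximation ratio
$O(\log\Gamma)$ against the same benchmark. Thus a constant ratio is compatible with deterring
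every seller or cartel that is not close to a monopoly. For XOS valuations and general costs, we
prove that every such mechanism loses a factor $n^{\epsilon}$, for an absolute constant
$\epsilon>0$, even if it only has to deter owners with an $n^{-\epsilon}$ share of the market.
A ratio of $O(\sqrt n\log(\Gamma n))$ is attainable for monotone XOS valuations.
\end{abstract}

\section{Introduction}

In \emph{budget-feasible mechanism design}, introduced by Singer~\cite{Singer}, a buyer has a
valuation $v:2^U\to\mathbb R_+$ on a set $U$ of $n$ items and can pay at most $B$ in total. The
sellers' costs are private, and the buyer wants a truthful mechanism that procures a valuable set.
In Singer's model each seller has one item. Neogi, Pashkovich and Swamy~\cite{NPS} introduced the
\emph{multidimensional} model, where seller $i$ owns a set $G_i$ of items and has a monotone cost
function $c_i$ on its subsets. They showed that a monopolist makes the algorithmic optimum
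unattainable, and proposed instead the benchmark
\[
\Bench=\max\Bigl\{\min_i v(S-G_i):\ \sum_i c_i(S\cap G_i)\le B\Bigr\}.
\]
They approximated it within a constant for XOS valuations and arbitrary costs.

Their mechanisms take the partition $\{G_i\}$ as public. This assumption matters, because the
theory treats one large seller very differently from many small ones. A seller who dislikes this
treatment can bid through subsidiaries. Likewise, a cartel that shares its profits is one
multidimensional seller, and it need not say so. We ask which guarantees survive when
\emph{ownership is private}: a seller cannot offer items that she does not have, but she may offer
her items under any number of names, with any costs.

\subsection{Our contributions and results}

A mechanism is \emph{$\Gamma$-split-proof} if one truthful bid for all her items is a best response
for every owner whose affordable value is at most $\Gamma$ times the optimum of the other bids.
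For $\Gamma=100$, the only owner exempted is one who could supply over a hundred times the value
available from everybody else. As in~\cite{NPS}, a \emph{universally budget-feasible} mechanism is
a distribution over deterministic mechanisms that are truthful, individually rational, pay only
those who sell, and stay within the budget. We require split-proofness of each of these
deterministic mechanisms as well. Section~\ref{sec:prelim} has the formal definitions.

\begin{theorem}[Informal version of Theorems~\ref{thm:lb} and~\ref{thm:sub} and
Corollary~\ref{cor:xos}]\label{thm:intro}
Consider universally budget-feasible mechanisms for sellers with arbitrary monotone costs, and
measure approximation against $\Bench$.
\begin{enumerate}
\item[(a)] For monotone submodular valuations and $\Gamma\ge2$, there is a $\Gamma$-split-proof
mechanism with ratio $O(\log\Gamma)$. It tosses one fair coin.
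\item[(b)] There is an $\epsilon>0$ such that, for infinitely many $n$ and some monotone XOS
valuation, every $n^{-\epsilon}$-split-proof mechanism has ratio at least $n^\epsilon$.
\item[(c)] For monotone XOS valuations and $\Gamma\ge2$, there is a $\Gamma$-split-proof mechanism
with ratio $O(\sqrt n\log(\Gamma n))$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}\hline
Valuations & Public ownership & Private ownership (fixed $\Gamma\ge2$)\\\hline
Monotone submodular & $O(1)$ \cite{NPS} & $O(1)$ (Theorem~\ref{thm:sub})\\
Monotone XOS & $O(1)$ \cite{NPS} & $n^{\Theta(1)}$ (Theorem~\ref{thm:lb}, Corollary~\ref{cor:xos})\\\hline
\end{tabular}
\caption{Best ratio against $\Bench$ for universally budget-feasible mechanisms with arbitrary
monotone costs and unlimited computation.}
\end{table}

Part (a) says something new even in Singer's model. Allow single-item sellers to file joint bids.
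Then a cartel with side payments, unless it is exempted as above, can do no better than to disclose
itself and its true costs. The buyer obtains a constant fraction of the optimum without the most
important cartel, and a constant fraction of the full optimum if there are no cartels.

Part (b) shows that public ownership is essential to the main theorem of~\cite{NPS}. The
obstruction is not a monopolist, since only tiny owners have to be deterred. It is not
computational either. The valuation is a maximum of counting functions on disjoint sets, and all
costs depend only on the number of items supplied. We assume no symmetry, continuity or
independence property of the mechanism.

The results have limits. Our mechanisms solve optimization problems exactly, and we make no claim
about their running time. The constant in (a) is large and the exponent in (b) is small. The lower
bound uses non-additive costs, and it does not cover mechanisms that are split-proof only in
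expectation. We do not determine whether the exemption in (a) can be removed.

\subsection{Technical overview}

The two main tools of~\cite{NPS} are open to splitting. Random partitioning discards the sampled
sellers, so a second identity is a second chance to sell. VCG payments reward each pivotal identity
separately, so an owner of complementary items can collect the same reward several times.

\paragraph{The lower bound.}
Arrange the items in rows, and let the value of a set be its largest intersection with a row. One
row contains a crowd of cheap single-item sellers. Each other row belongs to a decoy who can supply
only a few items within the budget. The mechanism must buy from the crowd and refuse almost all
decoys. We show that it cannot do both, because a decoy can imitate a crowd and then
\emph{improve} on the crowd's terms.

The improvement comes from a volunteer's dilemma~\cite{Diekmann}. Suppose that the mechanism buys
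only when five equal suppliers take part, and that there are two candidates for the fifth place.
Let one owner control suppliers 1, 2 and the first candidate, and let another control suppliers 3,
4 and the second candidate. Choose their costs so that two shares are profitable and the third
share uses up almost all of that profit. Each owner can secure the profit by posing as two
suppliers and leaving the fifth share to her rival. So a split-proof mechanism must grant both
owners this profit when they bid truthfully. This amounts to better terms than the five suppliers
received. We compound the gain over logarithmically many scales. To handle randomized mechanisms,
we measure the terms available to an owner by a high moment of her payment curve, which absorbs
the constant factors lost in union bounds.

\paragraph{The mechanism.}
If the scale of the optimum were known, we could visit the sellers in a fixed order and pay each in
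proportion to her marginal value. Payments would telescope, and splitting would be useless. But the
scale must be learned from the other bids. Two identities of one owner may then see different
scales, and be paid twice for the same value.

We divide the payment into \emph{layers}, one for each scale. A seller is paid by every layer from
her estimated scale upward, so extra bids can only take layers away from her. Each layer computes
marginal values relative to everything that earlier sellers \emph{would} supply at any scale that
uses this layer. Payments then telescope within each layer, whatever the estimates are. The danger
is that these hypothetical supplies crowd out real ones. We show that their total value is bounded
by a geometric series.

\subsection{Related work}

With single-item sellers, constant ratios are known for submodular~\cite{Singer,CGL} and
XOS~\cite{BCGL} valuations, and the large-market ratio for additive valuations is
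$e/(e-1)$~\cite{AGN}. Multi-unit sellers were studied in~\cite{ChanChen}. The closest work
is~\cite{NPS}, from which we take the model, the benchmark and the idea of
Mechanism~\ref{mech:single}. That paper can encode a private subset of a public set $G_i$, but it
does not allow an owner to use several identities. It also uses sequential marginal-value prices,
at one sampled scale. The clock auctions of~\cite{BGGST} are weakly group-strategyproof, a notion
that excludes side payments. XOS valuations are known to be harder than submodular ones in the
online model, where a nearly logarithmic lower bound holds~\cite{CFT}.

False-name bids were introduced by Yokoo, Sakurai and Matsubara~\cite{YSM}. Our incentive proofs
follow Yokoo's approach~\cite{Yokoo} of offering menus that cannot be beaten in pieces. Our
manipulation is the \emph{identifier splitting} of Iwasaki, Kempe, Salek and Yokoo~\cite{IKSY}, who
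study the frugality of hiring a team. They too compound a constant loss by repeated splitting, but
their lower bound lets an agent subdivide an element. They point to multi-element owners as a case
where both mechanisms and impossibility results are hard to obtain. Other lower bounds, for
combinatorial auctions~\cite{ICO} and public goods~\cite{Mazorra}, concern deterministic symmetric
mechanisms. Goldberg and Hartline~\cite{GH} showed that, with ordinary single-parameter bids,
resistance to all side payments forces posted prices. Our rounded scale estimates are in the spirit
of their consensus estimates. The idea of letting coalitions disclose themselves is due to Chen and
Micali~\cite{CM}.

\section{Preliminaries}\label{sec:prelim}

The item set $U$, the valuation $v$ and the budget $B>0$ are public. Valuations are monotone, with
$v(\emptyset)=0$. For a set function $f$, write $f(S\mid T)=f(S\cup T)-f(T)$. The function is
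\emph{submodular} if $f(S\mid T)$ is nonincreasing in $T$, as it is for monotone $f$ exactly when
marginal values diminish. A valuation is \emph{XOS} if it is a maximum of nonnegative additive
functions. Both kinds of valuation are subadditive.

\paragraph{Bids and benchmarks.}
A \emph{bid} is a pair $(G,c)$, where $\emptyset\ne G\subseteq U$ and $c:2^G\to\mathbb R_+$ is
monotone with $c(\emptyset)=0$. A \emph{profile} $b$ is a set of bids $b_i=(G_i,c_i)$ with disjoint
item sets. Items in no bid cannot be bought.\footnote{If every item must appear in some bid, fill
in the missing ones with single-item bids of cost above $B$. The lower bound applies to the
mechanism that does this.} We write $b_{-i}$ for $b$ without $b_i$, and $+$ for the union of
profiles. Let
\[
\OPT(b)=\max\Bigl\{v(S):\ S\subseteq\bigcup_iG_i,\ \sum_ic_i(S\cap G_i)\le B\Bigr\},
\qquad \OPT_-(b)=\min_i\OPT(b_{-i}).
\]
Let $\opt_i=\OPT(\{b_i\})$ be the \emph{affordable value} of bid $i$. Adding bids cannot decrease
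$\OPT$, and $\Bench(b)\le\OPT_-(b)$. By subadditivity,
\begin{equation}\label{eq:subadd}
\OPT(b)\le\OPT(b_{-i})+\opt_i\le\OPT(b_{-i})+\OPT(b_{-j})\qquad\text{for all }i\ne j .
\end{equation}

\paragraph{Mechanism design.}
A deterministic mechanism maps each profile to sets $S_i\subseteq G_i$ and payments $P_i$. Bid $i$
\emph{sells} if $S_i\ne\emptyset$. We always require individual rationality (IR),
$P_i\ge c_i(S_i)$; no positive transfers (NPT), $P_i=0$ unless $i$ sells; and $\sum_iP_i\le B$.

Let $H\subseteq U$, and let $\beta$ be a profile that uses no item of $H$. An \emph{attack on $H$
against $\beta$} is a profile $d$ that uses only items of $H$. Its \emph{outcome} is the set $S$
sold by the bids of $d$ and their total payment $P$, when the mechanism is run on $\beta+d$. An
owner whose true type is $(H,c)$ gets utility $P-c(S)$ from it. She \emph{gains} if this exceeds
her utility from the single bid $(H,c)$.

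\begin{definition}
A mechanism is \emph{truthful} if no owner ever gains by an attack with only one bid. It is
\emph{$\Gamma$-split-proof} if an owner $(G,c)$ gains by no attack against $\beta$ whenever
$\OPT(\{(G,c)\})\le\Gamma\cdot\OPT(\beta)$.
\end{definition}

A deterministic mechanism is \emph{budget-feasible} if it is truthful and meets the three
requirements above. A randomized mechanism is \emph{universally} budget-feasible and
$\Gamma$-split-proof if it is a distribution over deterministic mechanisms with both properties.
Its ratio compares the benchmark with the expected value of $\bigcup_iS_i$ under truthful bids.

\section{The lower bound for XOS valuations}\label{sec:lb}

\begin{theorem}\label{thm:lb}
There is an $\epsilon>0$ such that, for infinitely many $n$, there are a budget $B$ and a partition
of $U$ into rows $U_r$ with the following property. Let $v(S)=\max_r|S\cap U_r|$. For every
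universally budget-feasible and $n^{-\epsilon}$-split-proof mechanism, there is a profile $b$ with
$\Bench(b)>0$ on which its expected value is at most $n^{-\epsilon}\,\Bench(b)$. This holds even if
all true and reported costs depend only on the number of items supplied.
\end{theorem}

In this section we write costs as nondecreasing functions of the number of items. The
\emph{quantity} of an attack is the number of items it sells. Let $\delta\in(0,0.01]$ be an
absolute constant that is small enough for Lemma~\ref{lem:vol}. Put $\Lambda=5-\delta/2$, and fix
integers $q\ge1$ and $M$ with
\begin{equation}\label{eq:constants}
\frac{510}{\delta}\,(5-\delta)^q\le\Lambda^q,\qquad M=21^{3q}.
\end{equation}

\subsection{Pools, crowds and the main estimate}

A \emph{pool of depth $0$} is a single item. A \emph{pool of depth $\ell+1$} is a disjoint union of
$5M$ pools $H_{a,k}$ of depth $\ell$, indexed by $a\in[5]$ and $k\in[M]$. Each pool $H$ has a random
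profile $X(H)$, its \emph{crowd}. At depth $0$ the crowd is one bid that offers the item at cost
$1$. At depth $\ell+1$, choose $k_1,\dots,k_5\in[M]$ uniformly and independently, and take the union
of independent crowds $X(H_{a,k_a})$. A crowd of depth $\ell$ consists of $5^\ell$ single-item bids.

Fix a deterministic mechanism with budget $B\ge1$, a real number $s^*\ge1$, and a profile $\beta_0$.
A \emph{background} is a profile that contains $\beta_0$. An owner is \emph{small} if every set of
more than $4s^*$ of her items costs her more than $B$. We assume:
\begin{quote}
(SP) No small owner gains by an attack against a background.
\end{quote}
Let $\beta$ be a background that uses no item of $H$. For real $0<x<s^*$, let $R_{H,\beta}(x)$ be
the supremum of the payments of attacks on $H$ against $\beta$ with quantity at most $x$. For
$x\ge s^*$, let $R_{H,\beta}(x)=B$. This function is nondecreasing and at most $B$, and by NPT it
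vanishes for $x<1$. Define
\[
\Phi(H,\beta)=\int_0^\infty\Bigl(\frac{R_{H,\beta}(x)}{x^2}\Bigr)^q\,\frac{dx}{x}.
\]

\begin{proposition}\label{prop:main}
Assume (SP). For every pool $H$ of depth $\ell$ and every background $\beta$ that uses no item of
$H$,
\[
\Pr\bigl[\text{some bid of $X(H)$ sells in $\beta+X(H)$}\bigr]\le 2q\,\Lambda^{q\ell}\,\Phi(H,\beta).
\]
\end{proposition}

What matters is that $\Lambda<5$, while the crowd grows by a factor of $5$ at each level. We first
derive the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $L$ be large and $\Lambda_1=5-\delta/4$. Set
\[
m=B=5^L,\qquad W=\Lambda_1^L,\qquad \kappa=(5/\Lambda_1)^{L/4},\qquad s^*=\sqrt{BW}=m/\kappa^2 .
\]
There are $m^3$ rows $U_1,\dots,U_{m^3}$, each a pool of depth $L$, and one further row $U_0$ with
$\lceil m/\kappa\rceil$ items. Thus $n\le(626M)^L$, and there is a constant $\epsilon>0$ such that
$4/\kappa\le n^{-\epsilon}$ for all large $L$.

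Let $\beta_0$ offer each item of $U_0$ separately at cost $0$. Every background has optimum at least
$m/\kappa$, and a small owner has affordable value at most $4s^*=(4/\kappa)(m/\kappa)$. So every
deterministic $n^{-\epsilon}$-split-proof mechanism satisfies (SP). Fix such a mechanism.

The \emph{decoy} of row $r\ge1$ is the bid on $U_r$ with cost $s^2/W$ for $s$ items. It can supply
at most $s^*$ items within the budget, so it is small. Let $\beta_r$ consist of $\beta_0$ and the
decoys of all rows other than $r$. The hard input is $b=\beta_r+X(U_r)$, with $r$ uniform in
$[m^3]$. The whole crowd costs $B$, so $\Bench(b)\ge m-1$.

Consider first the profile with $\beta_0$ and all the decoys. A decoy that sells is paid at least
$1/W$, so at most $BW\le m^2$ decoys sell. Hence, with probability at least $1-1/m$, decoy $r$ does
not sell against $\beta_r$. Her utility is then $0$, so (SP) gives $R_{U_r,\beta_r}(x)\le x^2/W$
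for $x<s^*$. It follows that
\[
\Phi(U_r,\beta_r)\le\int_1^{s^*}W^{-q}\frac{dx}x+\int_{s^*}^\infty\Bigl(\frac B{x^2}\Bigr)^q\frac{dx}x
\le W^{-q}(\ln m+1).
\]
Since $\Lambda_1^2\ge5\Lambda$, we have $(\Lambda/\Lambda_1)^L\le\kappa^{-4}$. By
Proposition~\ref{prop:main}, the crowd sells something with probability at most
$1/m+2q\kappa^{-4}(\ln m+1)$, which is at most $1/\kappa$ for large $L$.

The value obtained never exceeds $m$. If the crowd sells nothing, it is at most
$\max\{|U_0|,s^*\}\le2m/\kappa$. So the expected value is at most
$3m/\kappa\le(4/\kappa)(m-1)$. Averaging over the coins of a randomized mechanism gives the same
bound, and some input in the support attains it.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

We use induction on the depth. At depth $0$, if the bid sells then it is paid at least $1$. So
$R_{H,\beta}(x)\ge1$ for $x\ge1$, and $\Phi(H,\beta)\ge1/(2q)$, as required.

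Now let $H$ have depth $\ell+1$, fix $\beta$, and write $R=R_{H,\beta}$. We replace $R$ by a nearly
quadratic majorant. For $u,x>0$, let
\[
\omega(u,x)=\min\{u/x,\,x/u\}^\delta,\qquad
\varphi(x)=\sup_{u>0}\frac{R(u)}{u^2}\,\omega(u,x),\qquad g(x)=x^2\varphi(x),
\]
and let $g(0)=0$. The function $\varphi$ is positive and finite, and $g\ge R$. Therefore
\begin{equation}\label{eq:star}
P\le g(s)\qquad\text{for every attack on $H$ against $\beta$ with quantity $s$ and payment $P$.}
\end{equation}
The definition of $\omega$ also gives
\begin{equation}\label{eq:scale}
\lambda^{2-\delta}\le g(\lambda x)/g(x)\le\lambda^{2+\delta}\qquad\text{for all }\lambda\ge1,\ x>0 .
\end{equation}
Put $c=(5-\delta)g$. A \emph{standard bid} is a bid $(H_{a,k},c)$. Its owner is small, because
$c(x)>B$ for $x\ge s^*$.

\begin{lemma}\label{lem:envelope}
The integral $I=\int_0^\infty\varphi(x)^q\,dx/x$ is at most $(6/\delta)\,\Phi(H,\beta)$.
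\end{lemma}

\begin{proof}
Fix $x$ and let $F(u)=R(u)u^{-2}\omega(u,x)$. Since $R$ is nondecreasing, $F(u)\ge F(y)(y/u)^3$
whenever $u\ge y$. Hence $\int F(u)^q\,du/u\ge F(y)^q/(3q)$ for every $y$, and so
$\varphi(x)^q\le3q\int F(u)^q\,du/u$. Now integrate against $dx/x$ and use
$\int\omega(u,x)^q\,dx/x=2/(\delta q)$.
\end{proof}

\begin{lemma}\label{lem:four}
Consider an attack on $H$ against $\beta$. Suppose that at most four standard bids in it sell $z>0$
items in total, and its remaining bids sell at most $y\ge0$ items. Then $z<20y$. In particular, one
of the remaining bids sells.
\end{lemma}

\begin{proof}
Let the standard bids sell $s_a$ items each. By IR, \eqref{eq:scale} and convexity, they are paid at
least
\[
(5-\delta)\,g(z)\sum_a(s_a/z)^{2+\delta}\ge(5-\delta)\,4^{-1-\delta}g(z)\ge1.2\,g(z).
\]
If $z\ge20y$, then \eqref{eq:star} and \eqref{eq:scale} bound the total payment by
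$g(1.05z)<1.2\,g(z)$, a contradiction.
\end{proof}

The next lemma is the volunteer's dilemma. Once four standard bids are in place, at most one
candidate for the fifth place can beat the cost $c$ at any given quantity.

\begin{lemma}\label{lem:vol}
Fix $a\in[5]$, and let $O_1,\dots,O_4$ be standard bids, one with each first index other than $a$.
Put $\beta'=\beta+O_1+\dots+O_4$ and $R_k=R_{H_{a,k},\beta'}$. For every $\sigma>0$:
\begin{enumerate}
\item[(a)] $R_k(\sigma)\le21^3g(\sigma)$ for all $k$;
\item[(b)] if $\delta$ is below an absolute constant, then $R_k(\sigma)>c(\sigma)$ for at most one $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\sigma\ge s^*$, then $R_k(\sigma)=B\le g(\sigma)$ and both parts hold. So let $\sigma<s^*$.
Take an attack on $H_{a,k}$ against $\beta'$ with quantity at most $\sigma$. Together with the $O_j$
it forms an attack on $H$ against $\beta$, whose quantity is at most $21\sigma$ by
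Lemma~\ref{lem:four}. Part (a) follows from \eqref{eq:star} and \eqref{eq:scale}.

For (b), suppose that two pools $C=H_{a,k}$ and $C'=H_{a,k'}$ both exceed $c(\sigma)$. Let $H_j$ be
the item set of $O_j$. From now on, measure quantities in units of $\sigma$ and money in units of
$c(\sigma)$. We write $o(1)$ for terms bounded in absolute value by a function of $\delta$ alone
that tends to $0$ with $\delta$. By \eqref{eq:scale}, in these units and uniformly for
$0\le x\le100$,
\[
c(x)=x^2+o(1),\qquad g(x)=x^2/5+o(1).
\]
Lemma~\ref{lem:four} keeps all quantities below within this range. We also use the following fact:
if five numbers satisfy $\sum y_j^2\le(\sum y_j)^2/5+o(1)$, then they differ from each other by
$o(1)$. Indeed, $\sum y_j^2-(\sum y_j)^2/5$ is their total squared deviation from their mean.

\smallskip\noindent\emph{Step 1: two volunteers.}
Take an attack on $C$ against $\beta'$ with quantity at most $1$ and payment above $1$. Let $O_j$
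sell $x_j$ in this run. By IR and \eqref{eq:star},
\[
1+\sum_jx_j^2\le\Bigl(1+\sum_jx_j\Bigr)^2\Big/5+o(1),
\]
so every $x_j=1+o(1)$. Add $O_1$ and $O_2$ to the attack. We obtain an attack on $H_1\cup H_2\cup C$
against $\beta+O_3+O_4$ with quantity at most $3+\eta$ and payment above $3-\eta$, where
$\eta=o(1)$ is positive and depends only on $\delta$. In the same way there is such an attack on
$H_3\cup H_4\cup C'$ against $\beta+O_1+O_2$.

Define a cost function $d$ by $d(0)=0$ and
\[
d(x)=1.34\quad(0<x\le2.001),\qquad d(x)=3-\eta\quad(2.001<x\le3+\eta).
\]
For $x>3+\eta$, let $d(x)$ be a constant that exceeds both $3$ and the budget. The owners
$Y=(H_1\cup H_2\cup C,\,d)$ and $Y'=(H_3\cup H_4\cup C',\,d)$ are small, because $\sigma<s^*$.

\smallskip\noindent\emph{Step 2: each can free-ride on the other.}
Run the mechanism on $\beta+Y+O_3+O_4$. By Step 1 and (SP), $Y$ has positive utility. So she sells
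a quantity $x\in(0,3+\eta]$ for a payment $P>d(x)$. Let $O_3$ and $O_4$ now sell $x_3$ and $x_4$. By
IR, \eqref{eq:star} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:step2}
P+x_3^2+x_4^2\le(x+x_3+x_4)^2/5+o(1)\le x^2/3+x_3^2+x_4^2+o(1).
\end{equation}
As $2.001^2/3<1.335$, this rules out $x\le2.001$. Hence $P>3-\eta$, and the first inequality in
\eqref{eq:step2} gives $3+x_3^2+x_4^2\le(3+x_3+x_4)^2/5+o(1)$. The fact above, applied to
$1,1,1,x_3,x_4$, shows that $x_3$ and $x_4$ are $1+o(1)$.

Thus $O_3+O_4$ is an attack on the items of $Y'$ against $\beta+Y$, with quantity at most $2.001$
and payment at least $1.99$. By (SP), $Y'$ has utility at least $0.65$ in $\beta+Y+Y'$. By symmetry,
so does $Y$.

\smallskip\noindent\emph{Step 3: the mechanism cannot pay both.}
Suppose that $Y$ sells $x$ and $Y'$ sells $x'$ in $\beta+Y+Y'$. Both quantities lie in
$(0,3+\eta]$. The payment to $Y$ is at least $d(x)+0.65$. This equals $1.99$ if $x\le2.001$, and
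$3.65-\eta$ otherwise. For $\eta\le0.001$ it is at least $0.405x^2$ in both cases. The same holds for
$Y'$. So their total payment $Q$ satisfies $Q\ge3.98$ and
\[
Q\ge0.405(x^2+x'^2)\ge1.0125\,(x+x')^2/5 .
\]
But $Y+Y'$ is an attack on $H$ against $\beta$, so $Q\le(x+x')^2/5+o(1)\le Q/1.0125+o(1)$ by
\eqref{eq:star}. This is impossible for small $\delta$.
\end{proof}

We now complete the induction by replacing sub-crowds with standard bids, one at a time. Let
$k_1,\dots,k_5$ be the indices chosen by $X(H)$. Write $X_a=X(H_{a,k_a})$ and
$\widehat O_a=(H_{a,k_a},c)$. For $J\subseteq[5]$, let $\pi_J$ be the profile that consists of
$\beta$, the bids $\widehat O_a$ for $a\in J$, and the crowds $X_a$ for $a\notin J$. For
$a\notin J$, define an event $E(J,a)$:
\begin{itemize}
\item if $|J|\le3$, it says that $X_a$ sells in $\pi_J$ but $\widehat O_a$ does not sell in
$\pi_{J\cup\{a\}}$;
\item if $|J|=4$, it says that $X_a$ sells in $\pi_J$.
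\end{itemize}
There are $75$ events of the first kind and $5$ of the second.

If $X(H)$ sells in $\pi_\emptyset$, then one of these events occurs. To see this, take a largest $J$
such that some $X_a$ with $a\notin J$ sells in $\pi_J$. If $E(J,a)$ fails, then $|J|\le3$ and
$\widehat O_a$ sells in $\pi_{J\cup\{a\}}$. By Lemma~\ref{lem:four}, some crowd sells there too,
which contradicts the choice of $J$.

For an event of the first kind, condition on all five indices and on all crowds other than $X_a$.
This fixes the background $\beta'=\pi_J-X_a$. If $\widehat O_a$ sells against $\beta'$, the event is
impossible. Otherwise her utility is $0$. Then $R_{H_{a,k_a},\beta'}\le c$: below $s^*$ this is
(SP), and from $s^*$ on it holds because $c>B$. So $\Phi(H_{a,k_a},\beta')\le(5-\delta)^qI$. By
induction, the event has probability at most $2q\Lambda^{q\ell}(5-\delta)^qI$.

For an event of the second kind, condition on the four indices other than $k_a$. This fixes
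$\beta'$ as in Lemma~\ref{lem:vol}. Applying that lemma at each point of the integral gives
\[
\frac1M\sum_{k=1}^M\Phi(H_{a,k},\beta')\le\Bigl((5-\delta)^q+\frac{21^{3q}}M\Bigr)I\le2(5-\delta)^qI .
\]
Since $k_a$ is uniform, induction bounds the probability by $4q\Lambda^{q\ell}(5-\delta)^qI$.

By the union bound, Lemma~\ref{lem:envelope} and \eqref{eq:constants}, the crowd $X(H)$ sells with
probability at most
\[
2q\Lambda^{q\ell}\cdot85\,(5-\delta)^q\cdot\frac6\delta\,\Phi(H,\beta)
\le2q\Lambda^{q(\ell+1)}\Phi(H,\beta).
\]
This proves Proposition~\ref{prop:main}. \qed

\section{Submodular valuations}\label{sec:sub}

Let $v$ be monotone submodular and not identically zero, and let $\Gamma\ge2$. Let $N$ be the least
positive integer with $16^{N-3}\ge20\Gamma N$, so that $N=O(\log\Gamma)$. Put
\[
D=20N,\qquad\theta=\frac B{4N},\qquad W_s=16^s,\qquad f_s(S)=\theta\min\Bigl\{1,\frac{v(S)}{W_s}\Bigr\}.
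\]
Each $f_s$ is monotone and submodular. The \emph{layers} are the integers from $s_0$ to $s_1$, where
$DW_{s_0+1}$ is at most the least positive value of $v$, and $W_{s_1}\ge v(U)$. Sums over $s$ range
over layers. For a value $x$ taken by $v$, let $\lev(x)$ be the largest layer $s$ with $DW_s\le x$,
and let $\lev(0)=s_0$. This function is nondecreasing, and $x<DW_{\lev(x)+1}$.

Fix an order on the items, and number the bids $b_1,\dots,b_k$ by their earliest items. Fix also an
order on $2^U$, and break all ties between sets in favor of the first. Neither order depends on the
bids.

\begin{mechanism}[\textsc{Layers}]\label{mech:layers}
\ \\ \textbf{Input:} a profile $b$. \quad\textbf{Output:} sets $S_i$ and payments $P_i$.
\begin{enumerate}
\item Set $T_1^s=\emptyset$ for every layer $s$.
\item For $i=1,\dots,k$, do the following. For every layer $t$, define the price
\[
p_i^t(S)=\sum_{s\ge t}f_s(S\mid T_i^s),
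\]
and let the \emph{tentative set} $A_i^t$ maximize $p_i^t(S)-c_i(S)$ among the sets $S\subseteq G_i$
with $c_i(S)\le B/4$. Then set $T_{i+1}^s=T_i^s\cup\bigcup_{t\le s}A_i^t$ for every layer $s$.
\item For each $i$, let $t_i=\lev(\OPT(b_{-i}))$. Buy the set $S_i\subseteq G_i$ that maximizes
$\min\{p_i^{t_i}(S),B/2\}-c_i(S)$, and pay $P_i=\min\{p_i^{t_i}(S_i),B/2\}$.
\end{enumerate}
\end{mechanism}

The second mechanism handles markets with a large seller. It adds a reserve to the mechanism
\textsc{2ndOpt} of~\cite{NPS}.

\begin{mechanism}[\textsc{Single}]\label{mech:single}
\ \\ \textbf{Input:} a profile $b$. \quad\textbf{Output:} a set from at most one bid, and its payment.
\begin{enumerate}
\item Call a nonempty set $S\subseteq G_i$ \emph{acceptable} for $i$ if
\[
v(S)\ge\frac{\OPT(b_{-i})}{256D},\qquad v(S)>\opt_j\ \text{ for all }j<i,\qquad
v(S)\ge\opt_j\ \text{ for all }j>i .
\]
\item If a bid has an acceptable set of cost at most $B$, buy its cheapest acceptable set and pay
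it $B$.
\end{enumerate}
\end{mechanism}

\begin{theorem}\label{thm:sub}
Let $v$ be monotone submodular and $\Gamma\ge2$. Running \textsc{Layers} or \textsc{Single} with
probability $1/2$ each is universally budget-feasible and $\Gamma$-split-proof, for arbitrary
monotone costs. On every profile $b$, the expected value is at least
\[
\frac{\OPT_-(b)}{4096D}\ge\frac{\Bench(b)}{O(\log\Gamma)} .
\]
If every bid has a single item, it is at least $\OPT(b)/(4096D)$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:budget}, \ref{lem:split} and~\ref{lem:single} give the budget and incentive
properties. Assume $\OPT(b)>0$. If $\max_i\opt_i\le\OPT(b)/(256D)$, then \textsc{Layers} obtains at
least $\OPT(b)/(2048D)$ by Lemma~\ref{lem:value}. Otherwise, let $i$ be the first bid with the
largest $\opt_i$. A set attaining $\opt_i$ is acceptable and costs at most $B$. So \textsc{Single}
buys from $i$, and obtains at least $\OPT(b_{-i})/(256D)$. If $i$ has a single item, the value
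obtained is $\opt_i>\OPT(b)/(256D)$.
\end{proof}

\begin{remark}
In a given market at most one owner is exempted. If there is none, truthful bidding is an ex post
equilibrium. An exempted owner still cannot gain by a single false bid. If she splits, the budget
is still respected, and the value guarantee holds for the submitted profile. Its benchmark $\OPT_-$
is at least that of the truthful bids it contains.
\end{remark}

\subsection{Budget feasibility and incentives}

We begin with two facts about \textsc{Layers}. For a set $J$ of bids, write
$S_J=\bigcup_{j\in J}S_j$.

\begin{lemma}\label{lem:price}
If $v(S)\le\Gamma x$, then $\sum_{s\ge\lev(x)}f_s(S)<B/4$.
\end{lemma}

\begin{proof}
Let $t=\lev(x)$. Then $v(S)<\Gamma DW_{t+1}\le W_{t+N-2}$. The first $N-2$ terms are at most
$\theta$ each, and the remaining terms sum to at most $16\theta/15$. The total is below
$N\theta=B/4$.
\end{proof}

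\begin{lemma}\label{lem:tele}
(a) If $P_i<B/4$, then $S_i=A_i^{t_i}$ and $P_i=p_i^{t_i}(S_i)$.

(b) Let $J$ be a set of bids, each paid less than $B/4$. Suppose that $t\le t_j$ and
$V^s\subseteq T_j^s$ for all $j\in J$ and all layers $s$. Then
$\sum_{j\in J}P_j\le\sum_{s\ge t}f_s(S_J\mid V^s)$.
\end{lemma}

\begin{proof}
(a) The empty set is available in step 3, so $c_i(S_i)\le P_i<B/4$. Thus $S_i$ belongs to the family
considered in step 2, and the maximum in step 3 is below $B/4$. A set in that family with price at
least $B/2$ would have objective at least $B/4$ in step 3. So the cap never binds on the family.
The two objectives agree there, and they have the same first maximizer.

(b) Fix a layer $s$. It pays the bids $j\in J$ with $t_j\le s$. By (a), the set $S_j$ of such a bid
lies in $T_{j'}^s$ for every $j'>j$. By submodularity, their payments $f_s(S_j\mid T_j^s)$ from this
layer are bounded by a telescoping sum, whose total is at most $f_s(S_J\mid V^s)$. Now sum over $s$.
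\end{proof}

\begin{lemma}\label{lem:budget}
\textsc{Layers} is budget-feasible.
\end{lemma}

\begin{proof}
IR and NPT hold because the empty set has price $0$. Each bid receives its best option from a menu
that does not depend on its reported costs. Reporting fewer items leaves $t_i$ unchanged and can
only move the bid later in the order. This enlarges the sets $T_i^s$ and so cannot raise a price.
Hence the mechanism is truthful.

Call $i$ \emph{ordinary} if $\OPT(b_{-i})\ge\OPT(b)/2$. By \eqref{eq:subadd}, at most one bid is not
ordinary, and it is paid at most $B/2$. An ordinary bid has $c_i(S_i)\le B$, so
$v(S_i)\le\OPT(b)\le\Gamma\cdot\OPT(b_{-i})$. By Lemma~\ref{lem:price} it is paid less than $B/4$.

Suppose that the ordinary bids are paid more than $B/2$ in total, and let $J$ be a minimal set of
them with this property. Their total payment is below $3B/4$, so $S_J$ costs at most $B$ by IR.
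Hence $v(S_J)\le\OPT(b)\le\Gamma x$, where $x=\min_{j\in J}\OPT(b_{-j})$. Apply
Lemma~\ref{lem:tele}(b) with $t=\lev(x)$ and $V^s=\emptyset$, and then Lemma~\ref{lem:price}. They
show that $J$ is paid less than $B/4$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:split}
\textsc{Layers} is $\Gamma$-split-proof.
\end{lemma}

\begin{proof}
Let an owner $(G,c)$ have affordable value at most $\Gamma x$, where $x=\OPT(\beta)$. If she bids
truthfully against $\beta$, she faces the layer $t=\lev(x)$ and certain reference sets $V^s$. These
sets are built from the bids of $\beta$ whose earliest item precedes every item of $G$.

Consider an attack with bids $J$ and outcome $(S,P)$. The bids of $\beta$ just described precede
every bid of $J$. They have the same tentative sets as before, since tentative sets do not depend on
later bids. So $V^s\subseteq T_j^s$ for all $j\in J$. Also $t_j\ge t$, because the bids other than
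$j$ include $\beta$.

If $c(S)>B$, the attack has negative utility by Lemma~\ref{lem:budget}. Otherwise
$v(S)\le\Gamma x$, and so $\sum_{s\ge t}f_s(S)<B/4$ by Lemma~\ref{lem:price}. In particular, each
bid of $J$ is paid less than $B/4$. Lemma~\ref{lem:tele}(b) gives
\[
P\le\sum_{s\ge t}f_s(S\mid V^s)<B/4 .
\]
The middle expression is therefore the price of $S$ on her truthful menu. So she does not gain.
\end{proof}

\begin{lemma}\label{lem:single}
\textsc{Single} is budget-feasible, and no owner gains by any attack.
\end{lemma}

\begin{proof}
If two bids $i<j$ both sold, we would have $v(S_i)\ge\opt_j\ge v(S_j)>\opt_i\ge v(S_i)$. So at most
one bid sells, and the budget is respected. IR and NPT are immediate.

Suppose that an attack against $\beta$ sells $S$. The bid that sells it competes with all of
$\beta$, and comes after every bid of $\beta$ that precedes the owner's truthful bid. So $S$ is also
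acceptable for the truthful bid, whose utility is then at least $B-c(S)$.
\end{proof}

\subsection{The approximation guarantee}

Throughout this subsection, assume that $\OPT(b)>0$ and $\max_i\opt_i\le\OPT(b)/(256D)$. Let
$t=\lev(\OPT(b))$, so that $t>s_0$. Since $\OPT(b)<DW_{t+1}=256DW_{t-1}$, every $\opt_i$ is below
$W_{t-1}$. By \eqref{eq:subadd} all bids are ordinary. Hence $t_i\in\{t-1,t\}$ and $P_i<B/4$, and
Lemma~\ref{lem:tele} applies to all bids.

We must bound the value of the tentative sets that are not bought. For $s<t$, call $(i,s)$ a
\emph{switch} if $A_i^s\ne A_i^{s+1}$. Let $Z$ be the union of the sets $A_i^s$ over all switches.

\begin{lemma}\label{lem:switch}
Every switch $(i,s)$ satisfies $v(T_i^s\cup A_i^{s+1})<W_s$. Moreover, $v(Z)\le W_t/5$.
\end{lemma}

\begin{proof}
We have $p_i^s=p_i^{s+1}+f_s(\cdot\mid T_i^s)$. Suppose that $v(T_i^s\cup A_i^{s+1})\ge W_s$. Then,
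over the family in step 2, $A_i^{s+1}$ maximizes both $p_i^{s+1}-c_i$ and $f_s(\cdot\mid T_i^s)$. So
it maximizes $p_i^s-c_i$, and every other maximizer of $p_i^s-c_i$ also maximizes $p_i^{s+1}-c_i$.
The tie-breaking rule gives $A_i^s=A_i^{s+1}$. This proves the first claim.

Call a switch \emph{light} if $v(A_i^s)<W_s$, and \emph{heavy} otherwise. Fix $s$, and let $(i,s)$ be
the last light switch at this layer. The sets of all light switches at layer $s$ lie in
$T_i^s\cup A_i^s$, which has value below $2W_s$ by the first claim.

For a heavy switch $(i,s)$, define its \emph{height} $h$ by $W_h\le v(A_i^s)<W_{h+1}$. Then
$s\le h\le t-2$, since $v(A_i^s)\le\opt_i<W_{t-1}$. Applying the first claim at layers
$s-1,s-2,\dots$ in turn shows that $A_i^u=A_i^s$ for all $u\le s$. So bid $i$ has no switch below
$s$. Also $A_i^s=A_i^{s_0}$ lies in $T_j^u$ for every $j>i$ and every $u$, so no later bid has a
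switch at a layer $u\le h$. Therefore at most one heavy switch has any given height.

By subadditivity,
\[
v(Z)\le\sum_{s<t}2W_s+\sum_{h\le t-2}W_{h+1}\le\frac{3W_t}{15}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:value}
Under the assumptions of this subsection, \textsc{Layers} obtains value at least
$\OPT(b)/(2048D)$.
\end{lemma}

\begin{proof}
Let $P=\sum_iP_i$ and $T=T_{k+1}^t$. We first show that
\begin{equation}\label{eq:charge}
f_t(A_i^t\mid T_i^t)\le P_i\qquad\text{for every }i .
\end{equation}
This is clear if $S_i=A_i^t$. Otherwise $t_i=t-1$ and $(i,t-1)$ is a switch. Adding the optimality
inequalities of $A_i^{t-1}$ and $A_i^t$, each against the other, gives
$f_{t-1}(A_i^{t-1}\mid T_i^{t-1})\ge f_{t-1}(A_i^t\mid T_i^{t-1})$. The left side is at most $P_i$.
By Lemma~\ref{lem:switch}, the right side equals $\theta\,v(A_i^t\mid T_i^{t-1})/W_{t-1}$. This is at
least $f_t(A_i^t\mid T_i^t)$, since $T_i^{t-1}\subseteq T_i^t$. So \eqref{eq:charge} holds.

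Each set $A_j^u$ with $u\le t$ either equals $A_j^t$ or is contained in $Z$. Hence
$T_i^t\subseteq Z\cup\bigcup_{j<i}A_j^t$ for all $i\le k+1$. Submodularity,
Lemma~\ref{lem:switch} and \eqref{eq:charge} give
\begin{equation}\label{eq:T}
f_t(T)\le f_t(Z)+\sum_if_t(A_i^t\mid T_i^t)\le\theta/5+P .
\end{equation}

Next we find a cheap set of value at least $W_t$. Split an optimal set into its intersections with
the $G_i$, each of value below $W_t$. Collect these pieces into groups, closing a group as soon as
its value reaches $W_t$. Each closed group has value below $2W_t$, and the remainder has value below
$W_t$. Since $\OPT(b)\ge DW_t$, there are at least $(D-1)/2\ge8N$ closed groups. Costs add across
bids, so some closed group $O$ costs at most $B/(8N)=\theta/2$.

The set $O_i=O\cap G_i$ is available to bid $i$ in step 3. Its price is at least
$f_t(O_i\mid T_i^t)\ge f_t(O_i\mid T)$, a quantity below the cap $B/2$. So
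$P_i\ge f_t(O_i\mid T)-c_i(O_i)$. Summing over $i$ and using \eqref{eq:T},
\[
P\ge f_t(O\mid T)-\theta/2\ge\theta-f_t(T)-\theta/2\ge3\theta/10-P .
\]
Thus $P\ge3\theta/20$. Finally, let $S=\bigcup_iS_i$. Lemma~\ref{lem:tele}(b) gives
\[
P\le\sum_{s\ge t-1}f_s(S)\le\frac{16}{15}\cdot\frac{\theta\,v(S)}{W_{t-1}} .
\]
Therefore $v(S)\ge W_{t-1}/8\ge\OPT(b)/(2048D)$.
\end{proof}

\section{An upper bound for XOS valuations}

We combine Theorem~\ref{thm:sub} with the ellipsoidal approximation of set functions
from~\cite{GHIM,BDFKNR}.

\begin{corollary}\label{cor:xos}
For monotone XOS valuations, arbitrary monotone costs and $\Gamma\ge2$, there is a universally
budget-feasible and $\Gamma$-split-proof mechanism with ratio $O(\sqrt n\log(\Gamma n))$ against
$\OPT_-$, and hence against $\Bench$.
\end{corollary}

\begin{proof}
Ignore items of value zero. Write $v$ as a maximum of nonnegative additive functions, and let $K$ be
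the convex hull of their coefficient vectors under all changes of sign. The support function of $K$
at the indicator vector of $S$ equals $v(S)$. By John's theorem, the ellipsoid $E$ of largest volume
in $K$ is unique and satisfies $E\subseteq K\subseteq\sqrt n\,E$. Uniqueness makes $E$ invariant
under changes of sign. So its support function at the indicator vector of $S$ has the form
$w(S)=(\sum_{e\in S}d_e)^{1/2}$ with $d_e\ge0$. This function is monotone submodular, and
$w\le v\le\sqrt n\,w$.

Apply Theorem~\ref{thm:sub} to $w$ with parameter $\Gamma\sqrt n$. An owner who meets the condition
of $\Gamma$-split-proofness for $v$ meets it for $w$ with parameter $\Gamma\sqrt n$. Passing from
$v$ to $w$ reduces $\OPT_-$ by a factor of at most $\sqrt n$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AGN} N.~Anari, G.~Goel, and A.~Nikzad. Mechanism design for crowdsourcing: an optimal
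$1-1/e$ competitive budget-feasible mechanism for large markets. In \emph{FOCS}, 2014.
\bibitem{BDFKNR} A.~Badanidiyuru, S.~Dobzinski, H.~Fu, R.~Kleinberg, N.~Nisan, and T.~Roughgarden.
Sketching valuation functions. In \emph{SODA}, 2012.
\bibitem{BGGST} E.~Balkanski, P.~Garimidi, V.~Gkatzelis, D.~Schoepflin, and X.~Tan. Deterministic
budget-feasible clock auctions. In \emph{SODA}, 2022.
\bibitem{BCGL} X.~Bei, N.~Chen, N.~Gravin, and P.~Lu. Budget feasible mechanism design: from
prior-free to Bayesian. In \emph{STOC}, 2012.
\bibitem{ChanChen} H.~Chan and J.~Chen. Truthful multi-unit procurements with budgets. In
\emph{WINE}, 2014.
\bibitem{CFT} A.~Charalampopoulos, D.~Fotakis, and T.~Tolias. Repeated descent: a framework for
online budget-feasible auctions. arXiv:2606.01142, 2026.
\bibitem{CM} J.~Chen and S.~Micali. Collusive dominant-strategy truthfulness. \emph{Journal of
Economic Theory}, 147(3), 2012.
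\bibitem{CGL} N.~Chen, N.~Gravin, and P.~Lu. On the approximability of budget feasible mechanisms.
In \emph{SODA}, 2011.
\bibitem{Diekmann} A.~Diekmann. Volunteer's dilemma. \emph{Journal of Conflict Resolution}, 29(4),
1985.
\bibitem{GHIM} M.~Goemans, N.~Harvey, S.~Iwata, and V.~Mirrokni. Approximating submodular functions
everywhere. In \emph{SODA}, 2009.
\bibitem{GH} A.~Goldberg and J.~Hartline. Collusion-resistant mechanisms for single-parameter
agents. In \emph{SODA}, 2005.
\bibitem{ICO} A.~Iwasaki, V.~Conitzer, Y.~Omori, Y.~Sakurai, T.~Todo, M.~Guo, and M.~Yokoo.
Worst-case efficiency ratio in false-name-proof combinatorial auction mechanisms. In \emph{AAMAS},
2010.
\bibitem{IKSY} A.~Iwasaki, D.~Kempe, M.~Salek, and M.~Yokoo. False-name-proof mechanisms for hiring
a team. arXiv:1106.2378, 2011.
\bibitem{Mazorra} B.~Mazorra. On the optimality of Shapley value mechanism for funding public
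excludable goods under Sybil strategies. arXiv:2312.17058, 2023.
\bibitem{NPS} R.~Neogi, K.~Pashkovich, and C.~Swamy. Multidimensional budget-feasible mechanism
design. arXiv:2508.09367, 2025.
\bibitem{Singer} Y.~Singer. Budget feasible mechanisms. In \emph{FOCS}, 2010.
\bibitem{Yokoo} M.~Yokoo. Characterization of strategy/false-name proof combinatorial auction
protocols: price-oriented, rationing-free protocol. In \emph{IJCAI}, 2003.
\bibitem{YSM} M.~Yokoo, Y.~Sakurai, and S.~Matsubara. The effect of false-name bids in
combinatorial auctions: new fraud in Internet auctions. \emph{Games and Economic Behavior}, 46(1),
2004.
\end{thebibliography}

\end{document}
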